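# Optimal Step Counts for a Second Degree Method under Nonlinearity and Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the predictor–corrector method of Hettlich and Rundell for nonlinear ill-posed equations in Hilbert spaces, with regularisation parameters chosen during the iteration. Under their nonlinearity condition we obtain a convergence radius that is independent of these parameters, and $O(|\log\delta|)$ steps suffice at noise level $\delta$. The main result assumes more: the second derivative is bounded and Lipschitz continuous relative to the first, and the initial error is small and satisfies a Hölder source condition of exponent $0<\nu\le 1/2$. With $\theta=2\nu/(2\nu+1)$, the method then attains the order optimal error $O(\delta^\theta)$ in at most $\log\log(1/\delta)/\log(1+2\theta)+O(1)$ steps, without knowledge of $\nu$. In the worst case over a class of such problems, no deterministic method evaluating the operator and two derivatives can save more than a bounded number of evaluations. If only one derivative is evaluated, the best possible base is $1+\theta$ instead of $1+2\theta$.

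**Keywords:** Nonlinear ill-posed problems, Halley's method, discrepancy principle, superlinear convergence, lower bounds

**AMS subject classification:** 65J15, 65J20, 65Y20

## 1 Introduction

Let $X,Y$ be real Hilbert spaces, $U\subseteq X$ open, and $F:U\to Y$ twice continuously Fréchet differentiable. We wish to approximate a solution $\hat x$ of the ill-posed equation

$$F(x)=g \tag{1.1}$$

from data $g^\delta$ with $\|g^\delta-g\|\le\delta$. In many coefficient problems the dominant cost is that of setting up and solving the differential equation at a new point $x$. Once this is done, $F'[x]$ and $F''[x]$ are comparatively cheap. Hettlich and Rundell [9] exploited this by a predictor–corrector form of Halley's method. They solve

$$F'[x_n]\tilde h=g^\delta-F(x_n),\qquad F'[x_n]h+\tfrac12F''[x_n](\tilde h,h)=g^\delta-F(x_n) \tag{1.2}$$

by Tikhonov regularisation with constant parameters $\alpha_1$ and $\alpha_2$, and put $x_{n+1}=x_n+h$.

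Their main result [9, Theorem 2.2] says that this iteration, stopped by the discrepancy principle, is a locally convergent regularisation method if

$$\|F(y)-F(x)-F'[x](y-x)\|\le K\|y-x\|\,\|F(y)-F(x)\|,\qquad x,y\in U. \tag{C1}$$

The convergence radius there tends to zero with $\alpha_1$, and $\alpha_2$ must exceed a positive threshold. No error estimate is given, and the proof bounds the number of steps by $O(\delta^{-2})$. Thus the cubic convergence which [9, Theorem 2.1] establishes for well-posed equations has no counterpart in the ill-posed case.

More is known for first degree methods. Put $A=F'[\hat x]$ and suppose that

$$\hat x-x_0=(A^*A)^\nu\omega,\qquad 0<\nu\le\tfrac12,\qquad \theta:=\frac{2\nu}{2\nu+1}. \tag{1.3}$$

Hanke [7] and Jin [10] proved the optimal error bound $O(\delta^\theta)$ for the Levenberg–Marquardt scheme [6] and for inexact Newton methods of the type considered in [14]. The number of steps is $O(|\log\delta|)$. These results assume a small source element and the factorisation

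$$F'[x]=Q(x,y)F'[y],\qquad \|Q(x,y)-I\|\le K\|x-y\|. \tag{1.4}$$

The closest work on second degree methods is due to Kaltenbacher. In [12] she obtains rates for a variant of (1.2) whose penalty is centred at $x_0$, with parameters that decrease at most geometrically. In [13] she proves the convergence orders $(p+2)/p^2$ for a Banach space version and $2/p$ for its first degree analogue, assuming $p$-convexity with $p<2$. Both expressions equal one at the Hilbert space exponent $p=2$. Cubically convergent schemes are also known for the special case of Hammerstein equations [1]. We know of no superlinear convergence theorem for the regularised iteration (1.2) on ill-posed problems, and of no proof that it can outperform all first degree methods.

In section 2 we first keep (C1) and safeguard the parameters by a discrepancy equation. The convergence radius then depends only on $K$ and the constant in the stopping rule, and $O(|\log\delta|)$ steps suffice. Next we assume the differential form of (1.4) and a corresponding Lipschitz condition on $F''$, and we let the tolerance in each linear problem depend on the length of the step. For a close starting guess satisfying (1.3), this gives convergence of R-order $1+2\theta$ for exact data. For noisy data it gives the error $O(\delta^\theta)$ after at most

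$$\frac{\log\log(1/\delta)}{\log(1+2\theta)}+O(1)$$

steps. In section 3 we show that this count is optimal in the worst case among deterministic methods that evaluate $F$, $F'$ and $F''$, up to the additive constant. We also show that it cannot be reached with $F$ and $F'$ alone. Section 4 verifies the assumptions for a conductivity problem, and section 5 discusses variants and limitations.

## 2 An adaptive second degree method

Fix $\tau>1$ and put

$$\sigma=\frac{\tau+1}{2},\qquad \gamma=\frac{\tau-1}{\tau+1},\qquad \varepsilon=\frac{\gamma}{200},$$

so that $1/\sigma=1-\gamma$ and $\tau=(1+\gamma)\sigma$. Throughout this section we assume, with $K,R>0$, that

$$\|x_0-\hat x\|\le R,\qquad \mathcal B:=\{x:\|x-\hat x\|\le2R\}\subseteq U,\qquad KR\le\varepsilon. \tag{2.1}$$

Here $K$ is the constant in (C1) or in the following condition, required for all $x,y\in\mathcal B$ and $h,k\in X$:

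$$\begin{aligned}\|F''[x](h,k)\|&\le K\|h\|\,\|Ak\|,\\ \|(F''[x]-F''[y])(h,k)\|&\le K^2\|x-y\|\,\|h\|\,\|Ak\|.\end{aligned} \tag{C2}$$

Up to the value of $K$, the first line follows from (1.4) by differentiation. The second is its analogue for the next derivative.

We write $e_n=\hat x-x_n$ and $r_n=g^\delta-F(x_n)$, and use $x_n^\delta$ when the dependence on the data matters. The iteration stops at the first index $n(\delta)$ with

$$\|r_{n(\delta)}\|\le\tau\delta. \tag{2.2}$$

Suppose that $r=r_n$ does not satisfy (2.2). For a bounded linear operator $T$ and $\alpha>0$ define

$$v(\alpha)=(TT^*+\alpha I)^{-1}r,\qquad h(\alpha)=T^*v(\alpha),\qquad s(\alpha)=r-Th(\alpha)=\alpha v(\alpha).$$

Thus $h(\alpha)$ is the Tikhonov solution of $Th=r$. Given $b>0$, we consider the scalar equation

$$\|s(\alpha)\|=\max\{\varphi_n(\|h(\alpha)\|)\,b,\ \sigma\delta\}. \tag{2.3}$$

The predictor uses $T=F'[x_n]$ and $b=\|r_n\|$, and produces $\tilde h_n$ and $\tilde s_n$. The corrector uses

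$$T=T_n:=F'[x_n]+\tfrac12F''[x_n](\tilde h_n,\cdot),\qquad b=\|\tilde s_n\|,$$

and produces $v_n$, $h_n$ and $s_n$. Then $x_{n+1}=x_n+h_n$. We consider two choices of the parameters.

**Rule I.** Let $\varphi_n\equiv\frac12$ and fix any $\alpha_1,\alpha_2\ge0$. The predictor uses the larger of $\alpha_1$ and the root of (2.3). The corrector uses the larger of $\alpha_2$ and the root of (2.3).

**Rule II.** Fix $\Lambda\ge K/\varepsilon$ and let $\varphi_n(t)=\min\{\frac12,(n+1)\Lambda t\}$. Both half steps use the root of (2.3).

Rule I is modelled on [6]. Rule II combines vanishing forcing terms [4] with the idea of the generalised discrepancy principle [5], in which the tolerance involves an operator error multiplied by the norm of the solution.

**Theorem 2.1** *Assume (2.1) and (C1), and use Rule I. Then the iteration is well defined, and the following statements hold.*

a) *For exact data the iterates converge to a solution $x^*$ of (1.1).*

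b) *For $\delta>0$ the index $n(\delta)$ is finite, and $x^\delta_{n(\delta)}\to x^*$ as $\delta\to0$.*

c) *If $\alpha_1=\alpha_2=0$, then $n(\delta)=O(|\log\delta|)$.*

The proof shows that for $\alpha_1,\alpha_2\ge4\|A\|^2/\gamma$ Rule I is exactly the scheme of [9]. We have not optimised the number $200$, and for large parameters the radius in [9] can be larger than ours. The gain is that our radius does not shrink as the parameters decrease. Our main result concerns Rule II.

**Theorem 2.2** *Assume (2.1), (C2) and $\hat x-x_0\perp\mathcal N(A)$, and use Rule II. Then the iteration is well defined, and the following statements hold.*

a) *For exact data $x_n\to\hat x$. For noisy data $n(\delta)=O(|\log\delta|)$ and $x^\delta_{n(\delta)}\to\hat x$ as $\delta\to0$.*

b) *If the source condition (1.3) holds, then for $0<\delta\le\exp(-1)$*

$$\|x^\delta_{n(\delta)}-\hat x\|\le c\,\|\omega\|^{1-\theta}\delta^\theta,\qquad n(\delta)\le\frac{\log\log(1/\delta)}{\log(1+2\theta)}+c, \tag{2.4}$$

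*and for exact data $\|x_n-\hat x\|\le c\exp(-(1+2\theta)^n/c)$. The constant $c$ depends only on $\tau$, $\nu$, $\Lambda$ and upper bounds for $\|A\|$ and $\|\omega\|$.*

Integrating the first line of (C2) gives, for $y\in\mathcal B$,

$$\begin{aligned}\|(F'[y]-A)k\|&\le K\|\hat x-y\|\,\|Ak\|,\\ \|g-F(y)-A(\hat x-y)\|&\le\tfrac K2\|\hat x-y\|\,\|A(\hat x-y)\|.\end{aligned} \tag{2.5}$$

Hence the solutions in $\mathcal B$ are the points of $\hat x+\mathcal N(A)$. The orthogonality assumption therefore just says that $\hat x$ is the solution closest to $x_0$.

We prepare the proofs by two lemmas. The first shows that (C1) already controls the second derivative. The resulting inequality is the differential form of a hypothesis used in [11].

**Lemma 2.3** *Condition (C1) implies, for $x\in U$ and $h,k\in X$,*

$$\|F''[x](h,k)\|\le K\big(\|h\|\,\|F'[x]k\|+\|k\|\,\|F'[x]h\|\big).$$

**Proof:** Let $J=F'[x]$. Inserting $y=x+th$ in (C1), dividing by $t^2$ and letting $t\to0$ gives $\|F''[x](h,h)\|\le2K\|h\|\|Jh\|$. Polarisation, the Cauchy–Schwarz inequality and the parallelogram law yield

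$$\begin{aligned}\|F''[x](h,k)\|&\le\tfrac K2\big(\|h+k\|\|J(h+k)\|+\|h-k\|\|J(h-k)\|\big)\\&\le K(\|h\|^2+\|k\|^2)^{1/2}(\|Jh\|^2+\|Jk\|^2)^{1/2}.\end{aligned}$$

Replace $(h,k)$ by $(th,k/t)$ and take the infimum over $t>0$. $\square$

The second lemma rests on the monotonicity identity of [6]. Under Rule II the tolerance contains the step lengths, which may be much smaller than the unknown error. We therefore estimate the Taylor remainder at the new iterate and not at $\hat x$.

**Lemma 2.4** *Assume (2.1), and either (C1) with Rule I or (C2) with Rule II. Let $\|e_n\|\le R$ and $\|r_n\|>\tau\delta$. Then (2.3) has exactly one root in each half step, $\|\tilde h_n\|\le\|e_n\|$, and*

$$\|e_n\|^2-\|e_{n+1}\|^2\ge\|h_n\|^2+\gamma\|v_n\|\,\|s_n\|, \tag{2.6}$$

$$\|r_{n+1}-s_n\|\le\tfrac\gamma5\|s_n\|. \tag{2.7}$$

*In the first case, $\|z-x_{n+1}\|\le\|z-x_n\|$ for every solution $z$ with $\|z-\hat x\|\le R$. In the second case,*

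$$\|s_n-Ae_{n+1}\|\le\delta+10\kappa_n\|s_n\|,\qquad \kappa_n:=\frac{\varepsilon}{n+1}+K\|e_n\|\le2\varepsilon. \tag{2.8}$$

**Proof:** We omit the index $n$, put $J=F'[x]$, and consider either half step. The function $\|s(\alpha)\|$ is continuous and nondecreasing, with limit $\|r\|$ as $\alpha\to\infty$. The function $\|h(\alpha)\|$ is continuous and nonincreasing, with limit zero. Also $\|Th(\alpha)\|\le\|r\|$.

Call $\alpha$ *admissible* if the left side of (2.3) is at least the right side. Since $0<b\le\|r\|$ and $\sigma\delta<\|r\|$, the admissible values form an interval that is unbounded above. We claim that every admissible $\alpha$ satisfies

$$\|r-Te\|\le\delta+40\varepsilon\|s\|. \tag{2.9}$$

*Consequences of the claim.* If (2.9) holds at an admissible $\alpha$, then $\delta\le(1-\gamma)\|s\|$ gives $\|r-Te\|\le(1-\gamma/2)\|s\|$. Therefore

$$\|e\|^2-\|e-h\|^2=\|h\|^2+2\big(v,\,s-(r-Te)\big)\ge\|h\|^2+\gamma\|v\|\,\|s\|. \tag{2.10}$$

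In particular $\|h\|\le\|e\|$ and $\gamma\|s\|^2\le\alpha R^2$.

Suppose that all $\alpha>0$ were admissible. Then $s(\alpha)\to0$ as $\alpha\to0$, so $T^*r\ne0$. But then the right side of (2.3) is at least $\varphi_n(\|h(1)\|)b>0$ for $\alpha\le1$, which is a contradiction. Hence a root exists. At a root we have $\|s\|<\|r\|$, so $T^*r\neq0$ and $\|s(\alpha)\|$ is strictly increasing. The root is thus unique.

Both rules use admissible parameters, so (2.10) gives $\|\tilde h\|\le\|e\|$ and (2.6). We prove (2.9) for the predictor first, and may then use $\|\tilde h\|\le\|e\|$ for the corrector. Put

$$E=F(x+h)-F(x)-Th,\qquad\text{so that}\qquad g^\delta-F(x+h)=s-E.$$

*The case (C1) with Rule I.* Admissibility gives $\|r\|\le4\|s\|$ in both half steps. Let $z$ be a solution with $\|z-\hat x\|\le R$. Since $\|z-x\|\le2R$ and $\|g-F(x)\|\le2\|r\|$, condition (C1) gives

$$\|r-J(z-x)\|\le\delta+4\varepsilon\|r\|,\qquad \|J(z-x)\|\le3\|r\|.$$

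For the corrector, Lemma 2.3 and $\|J\tilde h\|\le\|r\|$ give in addition $\frac12\|F''[x](\tilde h,z-x)\|\le3\varepsilon\|r\|$. Thus $\|r-T(z-x)\|\le\delta+28\varepsilon\|s\|$. This proves (2.9) and (2.10), also with $z-x$ in place of $e$.

For the corrector we further have

$$\tfrac12\|F''[x](\tilde h,h)\|\le\tfrac\varepsilon2(\|Jh\|+\|r\|).$$

Together with $\|Th\|\le\|r\|$ this gives $\|Jh\|\le2\|r\|$. Then (C1) yields $\|F(x+h)-F(x)\|\le3\|r\|$ and $\|E\|\le5\varepsilon\|r\|\le20\varepsilon\|s\|$, which proves (2.7).

*The case (C2) with Rule II.* By (2.5) and (C2), both $T=J$ and $T=T_n$ satisfy

$$\|(T-A)k\|\le\tfrac32K\|e\|\,\|Ak\|,\qquad\text{and hence}\qquad\|Ak\|\le2\|Tk\|. \tag{2.11}$$

In particular $\|Ah\|\le2\|r\|$. Let $\alpha$ be admissible, put $e'=e-h$, and suppose for the moment that $\|e'\|\le2R$. Then $x+h\in\mathcal B$ and $\|h\|\le3R$. The definition of $\varphi_n$ shows that

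$$K\|h\|\le\eta\,\varphi_n(\|h\|),\qquad \eta:=\frac\varepsilon{n+1}+2K\|h\|\le7\varepsilon.$$

For the predictor this gives

$$\|E\|\le\tfrac K2\|h\|\|Ah\|\le K\|h\|\|r\|\le\eta\|s\|.$$

Once the predictor has been settled, we therefore know that $K\|\tilde h\|\|r\|\le\|\tilde s\|$.

For the corrector it follows that $K\|\tilde h\|\|Ah\|\le2\|\tilde s\|$. From

$$J(h-\tilde h)=\tilde s-s-\tfrac12F''[x](\tilde h,h)$$

and (2.11) we obtain $\|A(h-\tilde h)\|\le4\|\tilde s\|+2\|s\|$. Taylor's formula and the symmetry of $F''$ give

$$E=\int_0^1(1-t)\Big[F''[x+th](h,h-\tilde h)+\big(F''[x+th]-F''[x]\big)(\tilde h,h)\Big]\,dt.$$

Both terms contribute a factor $\|h\|$, and $h-\tilde h$ enters only through its image under $A$. Indeed, by (C2) and admissibility,

$$\begin{aligned}\|E\|&\le\tfrac K2\|h\|\|A(h-\tilde h)\|+\tfrac{K^2}6\|h\|\|\tilde h\|\|Ah\|\\&\le K\|h\|\,(3\|\tilde s\|+\|s\|)\le4\eta\|s\|.\end{aligned}$$

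In either half step we thus have $\|E\|\le4\eta\|s\|\le28\varepsilon\|s\|$. Since $s=g^\delta-F(x+h)+E$, inequality (2.5) yields

$$\|s-Ae'\|\le\delta+\tfrac K2\|e'\|\|Ae'\|+\|E\|.$$

Hence $(1-\varepsilon)\|Ae'\|\le3\|s\|$, so $\|Ae'\|\le4\|s\|$ and

$$\|s-Ae'\|\le\delta+(2K\|e'\|+4\eta)\|s\|\le\delta+32\varepsilon\|s\|. \tag{2.12}$$

Finally $r-Te=s-Te'$, and $\|(T-A)e'\|\le6\varepsilon\|s\|$ by (2.11). This proves (2.9) under the provisional assumption $\|e'\|\le2R$.

By (2.10), that assumption implies $\|e'\|\le R$. So on the admissible interval the continuous function $\|e-h(\alpha)\|$ takes no value in $(R,2R]$. Its limit at infinity is $\|e\|\le R$, and it is therefore at most $R$ on the whole interval. This removes the provisional assumption. The bound on $E$ gives (2.7), and (2.8) follows from (2.12) because $\|h\|,\|e'\|\le\|e\|$. $\square$

By induction, both iterations are well defined and $\|e_n\|$ is nonincreasing. If $F(x_0)=g$, they stop at once for every $\delta$, and we regard the sequence of iterates as constant. Otherwise (2.7) and $s_n\ne0$ show that the iteration with exact data never stops, and we put $n(0)=\infty$.

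Under Rule II, and under Rule I with $\alpha_1=\alpha_2=0$, we have

$$\|s_n\|=\max\{\varphi_n(\|h_n\|)\varphi_n(\|\tilde h_n\|)\|r_n\|,\ \sigma\delta\}.$$

If $\|s_n\|=\sigma\delta$, then (2.7) gives $\|r_{n+1}\|\le\tau\delta$. Consequently

$$\|r_{n+1}\|\le\tfrac65\,\varphi_n(\|h_n\|)\varphi_n(\|\tilde h_n\|)\|r_n\|\le\tfrac13\|r_n\|\qquad\text{for }n+1<n(\delta). \tag{2.13}$$

For $\delta>0$ this implies

$$3^{n(\delta)}\le3\max\{1,\|r_0\|/\delta\}. \tag{2.14}$$

The proof of Theorem 2.1 can now follow the pattern of [6, 8, 9].

**Proof of Theorem 2.1.** Part c) is (2.14). For the rest we may assume $F(x_0)\ne g$.

Lemma 2.3 gives $\|F''[x]\|\le2K\|F'[x]\|$. By Gronwall's inequality $\|F'[x_n]\|\le\exp(2\varepsilon)\|A\|$, so $\|T\|\le2\|A\|$ in both half steps. At a root of (2.3),

$$\frac{\alpha}{\alpha+\|T\|^2}\le\frac{\|s\|}{\|r\|}\le\frac1{1+\gamma},$$

and so $\alpha\le4\|A\|^2/\gamma$. All corrector parameters are therefore bounded by $\bar\alpha=\max\{\alpha_2,4\|A\|^2/\gamma\}$. Summing (2.6) and using $\|r_n\|\le4\|s_n\|$ gives

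$$\sum_{n<n(\delta)}\|r_n\|^2\le16\bar\alpha R^2/\gamma. \tag{2.15}$$

a) Let $\delta=0$ and $n<m$. Choose $l\in\{n,\dots,m\}$ with minimal $\|r_l\|$. For $n\le j<m$, condition (C1) and $e_l=e_j-(x_l-x_j)$ give

$$\|F'[x_j]e_l\|\le(1+\varepsilon)\|r_j\|+(1+2\varepsilon)\|r_j-r_l\|\le4\|r_j\|.$$

Lemma 2.3 then gives $\|T_je_l\|\le5\|r_j\|\le20\|s_j\|$. By (2.6),

$$|(h_j,e_l)|=|(v_j,T_je_l)|\le\frac{20}\gamma\big(\|e_j\|^2-\|e_{j+1}\|^2\big).$$

For $i\in\{n,m\}$ we conclude that

$$\|e_i-e_l\|^2=\|e_i\|^2-\|e_l\|^2-2(e_i-e_l,e_l)\le\Big(1+\frac{40}\gamma\Big)\big(\|e_n\|^2-\|e_m\|^2\big).$$

Since $\|e_n\|$ converges, $(x_n)$ is a Cauchy sequence. Its limit $x^*$ satisfies $\|x^*-\hat x\|\le R$ and is a solution by (2.15).

b) By (2.15), $n(\delta)$ is finite for $\delta>0$. The difference of the two sides of (2.3) is strictly increasing in $\alpha$ and continuous in $(T,r,b,\delta)$, so the root depends continuously on these quantities. The residuals for exact data are nonzero. Induction therefore shows, for each fixed $n$, that $n(\delta)>n$ for small $\delta$ and that $x_n^\delta$ tends to the exact iterate $x_n^0$. Lemma 2.4 with $z=x^*$ gives

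$$\limsup_{\delta\to0}\|x^*-x^\delta_{n(\delta)}\|\le\|x^*-x_n^0\|.$$

Now let $n\to\infty$. $\square$

For Theorem 2.2 we need to bound the error by the residual at every step, although no bound on the ratio of consecutive parameters is available. The next lemma does this by following an approximate source element through the iteration.

**Lemma 2.5** *Assume (2.1) and (C2), and use Rule II. For every $w\in Y$ and every finite $n\le n(\delta)$,*

$$\|e_n\|^2\le\max\big\{4\|e_0-A^*w\|^2,\ 2P_n\|w\|\,\|Ae_n\|\big\}, \tag{2.16}$$

*where*

$$P_n=\exp\Big(\frac1\gamma\Big(6+392\sum_{j<n}\kappa_j^2\Big)\Big)\le\exp(6/\gamma)\,3^{n/2}. \tag{2.17}$$

**Proof:** The inequality in (2.17) follows from $\kappa_j\le\gamma/100$.

Let $j<n$. By (2.11), the map $Ak\mapsto(T_j-A)k$ is well defined and extends to an operator $S_j$ on $Y$ with $\|S_j\|\le\frac32\kappa_j$. Thus $T_j=(I+S_j)A$ and

$$h_j=A^*w_j,\qquad w_j=(I+S_j^*)v_j.$$

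If $\alpha$ is the corrector parameter of step $j$, then $\|\alpha w_j-s_j\|\le\frac32\kappa_j\|s_j\|$. Put

$$\beta_j=\frac{\delta}{\|s_j\|}+14\kappa_j\le1-\frac\gamma2.$$

From (2.8) we obtain

$$\|\alpha w_j-Ae_{j+1}\|\le\delta+12\kappa_j\|s_j\|\le\beta_j\big(1-\tfrac32\kappa_j\big)\|s_j\|\le\beta_j\|\alpha w_j\|. \tag{2.18}$$

Define $d=e_0-A^*w$ and $\xi_j=w-\sum_{i<j}w_i$, so that $e_j=d+A^*\xi_j$. If $\|e_n\|\le2\|d\|$, there is nothing to prove. Otherwise $\|e_j\|>2\|d\|$ for all $j\le n$, and therefore

$$(Ae_j,\xi_j)=(e_j,e_j-d)\ge\tfrac12\|e_j\|^2. \tag{2.19}$$

By (2.18) and (2.19) we have $(w_j,\xi_{j+1})\ge-\beta_j\|w_j\|\|\xi_{j+1}\|$. Hence

$$\|\xi_j\|^2=\|\xi_{j+1}+w_j\|^2\ge(1-\beta_j^2)\|\xi_{j+1}\|^2.$$

Since $1-\beta_j^2\ge\gamma/2$, we have $(1-\beta_j^2)^{-1/2}\le\exp(\beta_j^2/\gamma)$. Moreover $\beta_j^2\le2\delta^2/\|s_j\|^2+392\kappa_j^2$.

If $\delta>0$ and $N=n(\delta)\geq 1$, then $\|s_{N-1}\|\ge\delta$. For $j\le N-2$, (2.7) and (2.13) give

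$$\|s_j\|\ge\tfrac56\|r_{j+1}\|\ge\tfrac56\,3^{N-2-j}\delta.$$

So $\sum_{j<n}\delta^2/\|s_j\|^2\le3$, which also holds trivially if $\delta=0$ or $n=0$. It follows that $\|\xi_n\|\le P_n\|w\|$, and (2.19) with $j=n$ gives (2.16). $\square$

**Proof of Theorem 2.2.** Write $N=n(\delta)$. By (2.5) and (2.2),

$$\|Ae_n\|\le4\|r_n\|\quad(n<N),\qquad \|Ae_N\|\le2(\tau+1)\delta\quad(N<\infty). \tag{2.20}$$

a) The bound on $N$ is (2.14). By (2.13), (2.14), (2.17) and (2.20), we have $P_n\|Ae_n\|\to0$ for exact data and $P_N\|Ae_N\|=O(\sqrt\delta)$ for noisy data. In both cases Lemma 2.5 bounds the upper limit of the error by $2\|e_0-A^*w\|$, for every $w\in Y$. The infimum over $w$ is zero because $e_0\perp\mathcal N(A)$.

b) We may assume $\omega\ne0$. For $t>0$ let $\Pi$ be the spectral projection of $A^*A$ for $[t^2,\infty)$, and let $w=A(A^*A)^{\nu-1}\Pi\omega$. Since $\nu\le\frac12$,

$$\|e_0-A^*w\|\le t^{2\nu}\|\omega\|,\qquad\|w\|\le t^{2\nu-1}\|\omega\|.$$

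Lemma 2.5 gives $\|e_n\|\le2t^{2\nu}\|\omega\|$ whenever $t^{2\nu+1}\|\omega\|\ge P_n\|Ae_n\|$. Therefore

$$\|e_n\|\le2\|\omega\|^{1-\theta}\big(P_n\|Ae_n\|\big)^\theta,\qquad n\le N. \tag{2.21}$$

This settles the case $N=0$. Let $N\ge1$, and let $c,c_1,c_2$ denote constants with the dependence stated in the theorem. From

$$\|r_0\|\le\delta+2\|Ae_0\|\le\|r_0\|/\tau+2\|A\|^{1+2\nu}\|\omega\|$$

we get $\|r_0\|\le c$.

We use (2.21) twice. First, together with (2.13), (2.17) and (2.20), it gives $\|e_n\|\le c\,3^{-\theta n/2}$ for $n<N$. As $K\le\varepsilon\Lambda$, this implies $\sum_{j<N}\kappa_j^2\le c$, and so $P_n\le c$ for all $n\le N$. Inserting this improved bound in (2.21) gives the error estimate in (2.4), and also

$$\|e_n\|\le c\|r_n\|^\theta,\qquad n<N. \tag{2.22}$$

Put $q=1+2\theta$. Since $\|h_n\|,\|\tilde h_n\|\le\|e_n\|$, inequalities (2.13) and (2.22) yield, with $c_1\ge1$,

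$$\|r_{n+1}\|\le\tfrac65(n+1)^2\Lambda^2\|e_n\|^2\|r_n\|\le c_1(n+1)^2\|r_n\|^q,\qquad n+1<N. \tag{2.23}$$

Define $\rho_n=c_2(n+1)^{1/\theta}\|r_n\|$, where $c_2^{2\theta}=2^{1/\theta}c_1$. Because $1/\theta+2=q/\theta$, (2.23) gives $\rho_{n+1}\le\rho_n^q$ for $n+1<N$.

Since $\|r_n\|\le c\,3^{-n}$ for $n<N$, there is an integer $n_0\le c$ such that either $N\le n_0$ or $\rho_{n_0}\le\exp(-1)$. In the first case the bound on $N$ holds. In the second,

$$\|r_n\|\le\rho_n\le\exp(-q^{\,n-n_0}),\qquad n_0\le n<N.$$

For $\delta>0$ we take $n=N-1$ and use $\delta<\|r_{N-1}\|$ to obtain

$$N\le n_0+1+\frac{\log\log(1/\delta)}{\log q}.$$

For $\delta=0$ the assertion follows from (2.22). $\square$

## 3 A lower bound for the number of steps

Fix $\tau>1$ and $0<\nu\le\frac12$. Let $X=Y$ be the orthogonal sum of spaces $X_k$, $k\ge0$, with $\dim X_k=k+1$. We denote by $\mathcal P$ the class of uniquely solvable problems (1.1) with $U=X$ that satisfy (2.1), (C2) and (1.3) with

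$$x_0=0,\qquad K=4,\qquad R=\varepsilon/4,\qquad\|A\|\le2,\qquad\|\omega\|\le1.$$

With $\Lambda=4/\varepsilon$, the estimates (2.4) hold uniformly on $\mathcal P$.

A *method of degree $p$* is a deterministic procedure that receives $g^\delta$ and $\delta$ and selects points $z_1,z_2,\ldots\in X$. One evaluation at $z_j$ supplies $F(z_j)$ and all derivatives up to order $p$ at $z_j$, as complete operators. The next point, the decision to stop and the output may depend in any way on the information collected so far. The method may know $\mathcal P$, and in particular $\nu$. The iteration of section 2 is a method of degree two with $n(\delta)+1$ evaluations.

**Theorem 3.1** *Let $p\in\{1,2\}$. There is a constant $c=c(\tau,\nu)$ with the following property. For every method of degree $p$ and every $\delta>0$ there is a problem in $\mathcal P$ on which the method, given $g^\delta=g$, either does not stop, or stops after $n$ evaluations with an error of at least*

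$$\exp\big(-c(1+p\theta)^n\big).$$

*In particular, a method whose error is $O(\delta^\theta)$ uniformly on $\mathcal P$ needs in the worst case at least*

$$\frac{\log\log(1/\delta)}{\log(1+p\theta)}-O(1)$$

*evaluations as $\delta\to0$.*

The proof uses a chain of hidden directions, chosen in response to the method. This device is standard in the complexity theory of optimisation, see [2, 3]. Here the chain has to be scaled so that (C2) and (1.3) hold.

**Proof:** Put $\omega_k=2^{-k-1}R$ and define recursively

$$\mu_0=1,\qquad t_k=\mu_k^{2\nu}\omega_k,\qquad \mu_{k+1}^{1+2\nu}=2t_k^p\mu_k^{1+2\nu}.$$

By induction $t_k\le\omega_k\le R/2$, and $\mu_k$ decreases to zero. The numbers $y_k=\mu_kt_k$ satisfy

$$y_{k+1}=y_kt_k^p,\qquad t_k=\omega_k^{1-\theta}y_k^\theta. \tag{3.1}$$

With $q=1+p\theta$ this means

$$|\log y_{k+1}|=q|\log y_k|+p(1-\theta)|\log\omega_k|.$$

Since $\sum_kq^{-k}|\log\omega_k|<\infty$, we obtain

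$$t_k\ge y_k\ge\exp(-cq^k). \tag{3.2}$$

Let $D$ be multiplication by $\mu_k$ on $X_k$. For any unit vectors $u_k\in X_k$ define

$$F(x)=Dx-\sum_{k\ge0}\mu_k(x,u_k)^{p+1}u_{k+1},\qquad g=t_0u_0. \tag{3.3}$$

We show that this problem belongs to $\mathcal P$. Solving successively in $X_0,X_1,\dots$ and using (3.1), we find the unique solution

$$\hat x=\sum_kt_ku_k=D^{2\nu}\omega',\qquad\omega'=\sum_k\omega_ku_k,\qquad\|\hat x\|\le\|\omega'\|\le R.$$

On $\mathcal B$ we have $\|x\|\le3R\le\frac14$. Differentiation of (3.3) gives, for $x,y\in\mathcal B$ and $h,h'\in X$,

$$\|(A-D)h\|\le\tfrac12\|Dh\|,\qquad\|F''[x](h',h)\|\le2\|h'\|\|Dh\|,$$

$$\|(F''[x]-F''[y])(h',h)\|\le6\|x-y\|\|h'\|\|Dh\|.$$

Hence $\|A\|\le2$ and $\|Dh\|\le2\|Ah\|$, and (C2) holds with $K=4$.

The Löwner–Heinz inequality states that $0\le G\le H$ implies $G^a\le H^a$ for bounded self-adjoint operators and $0<a\le1$. Applied to $D^2\le4A^*A$ with $a=2\nu$, it gives

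$$|(\hat x,h)|\le R\|D^{2\nu}h\|\le2R\|(A^*A)^\nu h\|.$$

By the Riesz representation theorem, (1.3) holds with $\|\omega\|\le2R\le1$.

It remains to choose the directions. Fix $u_0$, and thereby $g$. When the method has selected $z_j$, choose a unit vector $u_j\in X_j$ orthogonal to $z_1,\dots,z_j$. This is possible since $\dim X_j=j+1$.

With this procedure $(z_j,u_k)=0$ for all $k\ge j$. The terms of the sum in (3.3) with $k\ge j$ therefore vanish at $z_j$, together with their derivatives up to order $p$. So the evaluation at $z_j$ depends only on $u_0,\dots,u_j$, and it can be answered before the later directions are chosen.

If the method stops after $n$ evaluations, we call its output $z_{n+1}$ and complete the construction with $z_j=z_{n+1}$ for $j>n+1$. Then

$$\|\hat x-z_{n+1}\|\ge(\hat x-z_{n+1},u_{n+1})=t_{n+1},$$

and (3.2) proves the first assertion. The second follows by taking logarithms twice. $\square$

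Theorems 2.2 and 3.1 together determine the worst case number of evaluations for methods of degree two on $\mathcal P$, up to an additive constant. Methods of degree one need asymptotically at least $\log(1+2\theta)/\log(1+\theta)$ times as many. This factor lies between $1.7$ and $2$ for $0<\nu\le\frac12$.

## 4 A conductivity problem

We return to an example of [9, section 3], with a different parametrisation and data norm. The conductivity $a$ in

$$-(au_j')'=\sin j\pi t,\quad0<t<1,\qquad u_j(0)=u_j(1)=0,$$

is to be recovered from $(u_j'(0))_{j\in\mathbb N}\in\ell^2$. We write $a=\exp(-x)$ with $x\in X=H_0^1(0,1)$, equipped with the inner product $\int_0^1x'k'$. Put

$$m=\frac{\exp(x)}{\int_0^1\exp(x)},\qquad F(x)(t)=\int_t^1m.$$

Integrating the differential equation twice gives $u_j'(0)=\int_0^1F(x)(t)\sin j\pi t\,dt$. Up to a constant factor in the norm, the data are therefore $F(x)\in Y=L^2(0,1)$. The derivative

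$$(F'[x]k)(t)=\int_t^1m\Big(k-\int_0^1mk\Big)$$

is injective and compact, and it takes values in $H_0^1(0,1)$.

Let $\psi=F'[0]k$, so that $k+\psi'$ is constant. Integration by parts gives

$$F'[x]k=M(x)\psi:=m\psi+\int_t^1m'\psi-F(x)\int_0^1m'\psi. \tag{4.1}$$

Conversely, if $\chi=F'[x]k$, then $k+\chi'/m$ is constant, and

$$\psi=\frac\chi m+\int_t^1(1/m)'\chi-(1-t)\int_0^1(1/m)'\chi.$$

At $x=\hat x$ this shows that $\|F'[0]k\|\le c\|Ak\|$.

Since $H^1(0,1)$ is a Banach algebra, $x\mapsto m$ is smooth into $H^1(0,1)$. By (4.1), $M$ is then a smooth map into the bounded operators on $L^2(0,1)$, and

$$F''[x](h,k)=(M'[x]h)\,F'[0]k.$$

As $M'$ and $M''$ are bounded near $\hat x$, condition (C2) holds on a ball around any given $\hat x\in X$. Thus Theorem 2.2 applies for all sufficiently close starting guesses.

If in addition $e_0=\hat x-x_0\in H_0^3(0,1)$, then $\int_0^1e_0''=0$ and

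$$(e_0,k)_X=-\int_0^1e_0''k=\int_0^1e_0''\psi'=-\int_0^1e_0'''\psi.$$

Hence $|(e_0,k)_X|\le c\|Ak\|$, which is (1.3) with $\nu=\frac12$. In this case Rule II converges R-quadratically for exact data. For noisy data it reaches the error $O(\sqrt\delta)$ in at most $\log_2\log(1/\delta)+O(1)$ steps.

## 5 Variants and limitations

First, one may omit the corrector in Rule II and put $x_{n+1}=x_n+\tilde h_n$. The proof of Lemma 2.4 gives (2.6)–(2.8) for the predictor as well. In place of (2.13) one has

$$\|r_{n+1}\|\le\tfrac65\varphi_n(\|\tilde h_n\|)\|r_n\|\le\tfrac35\|r_n\|.$$

The proofs of Lemma 2.5 and Theorem 2.2 then apply with the base $5/3$ in place of $3$, and with $8$ in place of $6$ in (2.17). Inequality (2.23) becomes $\|r_{n+1}\|\le c(n+1)\|r_n\|^{1+\theta}$, and (2.4) follows with $1+\theta$ in place of $1+2\theta$. So Theorem 3.1 is also sharp for $p=1$.

Second, (C1) cannot replace (C2) in Theorem 2.2. The map $F(t,y)=(y,(1+t)y)$ on $\mathbb R^2$ satisfies (C1) with $K=1$. Let $g=0$ and $x_0=(0,y_0)$ with small $y_0\ne0$. The closest solution is $\hat x=0$, and (1.3) holds for every $\nu$. At a point $(t,y)$ with $-1<t\le0$ and $y\ne0$, both half steps use a matrix

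$$T=\begin{pmatrix}0&1\\ \mu&m\end{pmatrix},$$

and for exact data the first component of $h(\alpha)$ is

$$-\frac{y\mu\,\big((1+t)(1+\alpha)-m\big)}{\det(T^*T+\alpha I)}.$$

For the predictor $\mu=y$ and $m=1+t$, so $\tilde h=(\tilde a,\tilde b)$ has $\tilde a<0$. For the corrector $m=1+t+\tilde a/2<1+t$, and $\mu=y+\tilde b/2$ has the sign of $y$ because $|\tilde b|\le\|r\|<2|y|$. The first coordinate thus decreases strictly from zero, whatever positive parameters are used. Iterates that remain in $\mathcal B$ cannot converge to $\hat x$.

Finally, our counts concern the points at which $F$ and its derivatives are evaluated. They do not include the linear algebra needed to solve (2.3), so they are most relevant when a new direct problem is the main expense. The lower bound is for deterministic methods, and we claim no improvement beyond $\theta=\frac12$ for source exponents $\nu>\frac12$. We have not verified (C1) or (C2) for the inverse potential and scattering problems of [9].
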